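# A Short Proof of Variance Reduction in Frequency Estimators via Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Count-Min-Sketch and Count-Sketch estimate the frequency of an item in a data stream from a small array of counters. Pratap and Kulkarni [2021] gave a control variate for one row of each sketch, and exact formulas for the variance it removes. We prove both formulas with a single variance calculation. Up to an additive constant, the corrected estimate is the ordinary estimate for a centred frequency vector, an identity that Chen and Zhang [2017] used to design bias-aware sketches. For Count-Sketch, pairwise independent hashing suffices. For Count-Min-Sketch we also assume a triple-collision condition, which the original proof uses without listing it as a hypothesis. We show that this condition is necessary for the theorem to hold on all streams.

## 1 INTRODUCTION

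When a stream over the universe $[n]=\{1,\ldots,n\}$ is too large to store, its frequency vector $\mathbf f=\langle f_1,\ldots,f_n\rangle$ can be summarised by a sketch. Count-Min-Sketch [Cormode and Muthukrishnan, 2005] and Count-Sketch [Charikar et al., 2004] hash the items into rows of $k$ counters. Given a query item $a$, each row supplies an estimate $X$ of $f_a$, whose error comes from the items that collide with $a$.

The control variate method [Lavenberg and Welch, 1981] replaces $X$ by $X+c(Z-\mathbb E[Z])$, where $Z$ is a random variable with known mean and $c$ is a constant. Pratap and Kulkarni [2021] found a suitable $Z$ for each sketch and determined the resulting variance. This paper gives a simpler proof of their two main theorems.

### 1.1 OUR APPROACH – CENTRING THE FREQUENCY VECTOR

For fixed hash functions, the estimate from one row is a linear function $L(\mathbf f)$ of the input. The control variate of Pratap and Kulkarni is $L(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Hence

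$$X+cZ=L(\mathbf f+c\mathbf 1).$$

The corrected estimator therefore needs no analysis of its own. We compute the variance of $L$ on an arbitrary real vector and evaluate it at a centred copy of $\mathbf f$.

### 1.2 OUR RESULTS

Throughout, $n\ge 2$. As in the original paper, *2-universal* means that the hash values are uniform and pairwise independent. The following are Theorems 1 and 2 of Pratap and Kulkarni [2021], with the hashing assumptions written out.

**Theorem 1.** *Fix a stream and an item $a$. Let $X$ be the estimate of $f_a$ from one Count-Min-Sketch row, whose hash function $h:[n]\to[k]$ is 2-universal and satisfies*

$$\Pr[h(j)=h(l)=h(a)]=1/k^2\quad\text{for all distinct } j,l\in[n]\setminus\{a\}. \tag{T}$$

*Then*

$$\mathbb E[X]=f_a+\frac{\|\mathbf f\|_1-f_a}{k},\qquad \mathrm{Var}[X]=\frac{\|\mathbf f\|_2^2-f_a^2}{k}\Big(1-\frac1k\Big).$$

*Moreover, there are a control variate $Z$, not depending on the stream, and a coefficient $\hat c$ such that $\tilde X=X+\hat c(Z-\mathbb E[Z])$ satisfies*

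$$\mathbb E[\tilde X]=\mathbb E[X],\qquad \mathrm{Var}[\tilde X]=\mathrm{Var}[X]-\frac{(\|\mathbf f\|_1-f_a)^2}{(n-1)k}\Big(1-\frac1k\Big).$$

**Theorem 2.** *Fix a stream and an item $a$. Let $X$ be the estimate of $f_a$ from one Count-Sketch row, whose hash functions $h:[n]\to[k]$ and $g:[n]\to\{-1,+1\}$ are 2-universal and independent of each other. Then*

$$\mathbb E[X]=f_a,\qquad \mathrm{Var}[X]=\frac{\|\mathbf f\|_2^2-f_a^2}{k}.$$

*Moreover, there are a control variate $Z$, not depending on the stream, and a coefficient $\hat c$ such that $\tilde X=X+\hat c(Z-\mathbb E[Z])$ satisfies*

$$\mathbb E[\tilde X]=\mathbb E[X],\qquad \mathrm{Var}[\tilde X]=\mathrm{Var}[X]-\frac{(\|\mathbf f\|_1-f_a)^2}{(n-1)k}.$$

In both theorems we use the same $Z$ and $\hat c$ as the original paper.

**Comment on condition (T):** The original paper specifies only a 2-universal hash function for Count-Min-Sketch. However, its proof uses the equality $\mathbb E[Y_jY_l]=1/k^2$ for collision indicators (Section 3.1 there), and this is exactly (T). The condition holds for every uniform 3-wise independent family. Without it, Theorem 1 is false. By Proposition 6 below, our statement covers every 2-universal family for which the original conclusions hold on all streams.

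**Comment on the simplification:** The only earlier proof we know is the original one. For each sketch it expands $\mathrm{Var}[X]$, $\mathrm{Var}[Z]$ and $\mathrm{Cov}[X,Z]$ separately. This makes six second-moment calculations, two of them in the supplement. It then substitutes them into the general formula for an optimal control variate, obtained by minimising over $c$. Our proof has one second-moment calculation, shared by the two sketches. It needs neither $\mathrm{Var}[Z]$, nor $\mathrm{Cov}[X,Z]$, nor the general formula, and it assumes no earlier result about either sketch.

**Known uses of these ideas:** The closest precedent is the bias-aware sketch of Chen and Zhang [2017]. They subtract a multiple of the sketch of $\mathbf 1$ and analyse the result as the sketch of a shifted vector, obtaining high-probability error bounds up to constant factors. The variance calculation for a single row is standard; see, for example, Chakrabarti [2020]. Our contribution is to observe that these two ingredients already give the exact formulas above. Later work on control variates for the Tug-of-War sketch [Pratap et al., 2022], and on their relation to maximum likelihood [Kang et al., 2026], proceeds through covariances.

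**Organisation of the paper:** Section 2 describes the two sketches. Section 3.1 contains the entire proof, and Section 3.2 shows that (T) is necessary. Section 4 concludes.

## 2 BACKGROUND

**Notations:** The query item $a$ is fixed, and $Y_j$ is the indicator of the event $h(j)=h(a)$. Frequencies are nonnegative, so the average frequency of the items other than $a$ is

$$\mu=\frac1{n-1}\sum_{j\ne a}f_j=\frac{\|\mathbf f\|_1-f_a}{n-1}.$$

Our arguments also apply to signed frequencies if $\|\mathbf f\|_1$ is replaced by $\sum_j f_j$.

**Definition 3** (2-universal hashing)**.** *A random function $h$ from $[n]$ to a finite set $B$ is 2-universal if $(h(i),h(j))$ is uniform on $B\times B$ whenever $i\ne j$.*

In particular, $\mathbb E[Y_j]=1/k$ for $j\neq a$, and a 2-universal sign function $g$ has $\mathbb E[g(i)g(j)]=0$ for $i\ne j$.

**Fact 4.** *The variance of a finite sum of pairwise uncorrelated random variables is the sum of their variances.*

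### 2.1 REVISITING COUNT-MIN-SKETCH AND COUNT-SKETCH

A row of Count-Sketch consists of counters $C[1],\ldots,C[k]$, initially zero. Each occurrence of item $j$ adds $g(j)$ to $C[h(j)]$, and the estimate of $f_a$ is $X=g(a)\,C[h(a)]$. A row of Count-Min-Sketch is the same procedure with $g\equiv1$. In both cases $X=L(\mathbf f)$, where for $\mathbf x\in\mathbb R^n$

$$L(\mathbf x)=x_a+\sum_{j\ne a}x_jW_j,\qquad W_j=g(a)g(j)Y_j. \tag{1}$$

The full algorithms take a minimum or a median over several rows. Theorems 1 and 2, here and in the original paper, concern a single row.

## 3 ANALYSIS

### 3.1 PROOF OF THEOREMS 1 AND 2

*Proof.* Put $p=1/k$ for Count-Min-Sketch and $p=0$ for Count-Sketch. For distinct $j,l\ne a$,

$$\mathbb E[W_j]=p,\qquad \mathbb E[W_jW_l]=p^2.$$

For Count-Min-Sketch, these follow from 2-universality and (T). For Count-Sketch, they hold because the signs $g(a)g(j)$ and $g(j)g(l)$ have mean zero and are independent of $h$. Since also $W_j^2=Y_j$, the $W_j$ are pairwise uncorrelated with common variance $v=1/k-p^2$. By Equation (1) and Fact 4, every $\mathbf x\in\mathbb R^n$ satisfies

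$$\mathbb E[L(\mathbf x)]=x_a+p\sum_{j\ne a}x_j,\qquad \mathrm{Var}[L(\mathbf x)]=v\sum_{j\ne a}x_j^2. \tag{2}$$

Here $v=\frac1k(1-\frac1k)$ for Count-Min-Sketch and $v=\frac1k$ for Count-Sketch. Taking $\mathbf x=\mathbf f$ gives the stated mean and variance of $X$.

Now let $Z=L(\mathbf 1)$ and $\hat c=-\mu$. Then $\tilde X=X-\mu(Z-\mathbb E[Z])$ has the same mean as $X$, and it differs from $L(\mathbf f-\mu\mathbf 1)$ by a constant. Using Equation (2) and $\sum_{j\ne a}f_j=(n-1)\mu$,

$$\mathrm{Var}[\tilde X]=v\sum_{j\ne a}(f_j-\mu)^2=v\sum_{j\ne a}f_j^2-v(n-1)\mu^2=\mathrm{Var}[X]-v\,\frac{(\|\mathbf f\|_1-f_a)^2}{n-1}.\qquad\square$$

The same identity shows that $\hat c$ is the best coefficient for this $Z$.

**Corollary 5.** *Under the assumptions of either theorem, with $Z$, $\tilde X$ and $v$ as above, every constant $c$ satisfies*

$$\mathrm{Var}\big[X+c(Z-\mathbb E[Z])\big]=\mathrm{Var}[\tilde X]+v(n-1)(c+\mu)^2.$$

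*Thus $\hat c=-\mu$ minimises the variance, uniquely when $k\ge2$.*

*Proof.* By Equation (2), the left side is $v\sum_{j\ne a}\big((f_j-\mu)+(c+\mu)\big)^2$. The cross term vanishes because $\sum_{j\ne a}(f_j-\mu)=0$. Finally, $v>0$ when $k\ge 2$. $\square$

**How to compute $Z$ and choose $c$:** To obtain $Z$, run the row with the same hash functions on the stream $1,2,\ldots,n$ and query $a$. Its mean is $1+p(n-1)$ by Equation (2). The coefficient $\hat c$ involves the unknown $f_a$, and the theorems do not cover replacing $f_a$ by a random estimate. One can instead use the known constant $c=-\|\mathbf f\|_1/n$, which is the mean shift discussed by Chen and Zhang [2017, Section 4.1]. By Corollary 5, the variance then exceeds the optimum by exactly $v(f_a-\|\mathbf f\|_1/n)^2/(n-1)$.

### 3.2 NECESSITY OF CONDITION (T)

This subsection is not used in the proof above. It is a familiar point that conditioning on the hash value of a query uses up one degree of independence; see, for example, Holenstein and Künzler [2013]. We record its effect on Theorem 1. The example in part (ii) is a small case of the connection between resolvable designs and hash families [Stinson, 1994].

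**Proposition 6.** *Consider one row of Count-Min-Sketch.*

*(i) Fix a 2-universal $h$ and an item $a$. If the formula for $\mathrm{Var}[X]$ in Theorem 1 holds on every stream, then (T) holds.*

*(ii) For $n=4$ and $k=3$, there are a 2-universal $h$ and a stream on which no choice of $Z$ and $\hat c$ achieves the variance reduction in Theorem 1.*

*Proof.* (i) Take distinct $j,l\ne a$ and the stream consisting of one copy of each. Then $X=Y_j+Y_l$, so

$$\mathrm{Var}[X]=\frac2k\Big(1-\frac1k\Big)+2\Big(\mathbb E[Y_jY_l]-\frac1{k^2}\Big).$$

The formula in Theorem 1 forces the last term to vanish, which is (T).

(ii) Choose uniformly one of the three partitions of $[4]$ into two pairs. Send the two pairs to two distinct buckets in $[3]$, chosen uniformly. Two given items are paired with probability $1/3$, and their hash values are then uniform on the three equal pairs in $[3]^2$. Otherwise their values are uniform on the six unequal pairs. Every element of $[3]^2$ therefore has probability $1/9$, and $h$ is 2-universal.

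For $\mathbf f=\mathbf 1$, the counter containing $a$ always equals $2$, so $\mathrm{Var}[X]=0$. The claimed reduction is $\frac{3^2}{3\cdot3}\cdot\frac23=\frac23$, which would make $\mathrm{Var}[\tilde X]$ negative. $\square$

## 4 CONCLUSION

The control variate correction of Pratap and Kulkarni amounts to centring the frequency vector before sketching it. Their two variance reductions are both instances of the identity $\sum_{j\ne a}(f_j-\mu)^2=\sum_{j\ne a}f_j^2-(n-1)\mu^2$. For Count-Sketch this argument needs only 2-universal hashing, and for Count-Min-Sketch condition (T) is precisely the additional requirement. A natural next question is the exact effect of centring on the minimum or median of several rows, where the estimate is no longer linear in the input.
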